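# Differentially Private Submodular Maximization with a Knapsack Constraint from a Single Selection Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Zadicario and Milo (2026) showed that a monotone submodular function can be privately maximized under a knapsack constraint with the optimal ratio $1-1/e$, polynomially many queries, and an additive error that depends only polylogarithmically on the size of the ground set. We give a shorter proof, with a slightly smaller error. The original argument uses two different selection mechanisms, one of which protects the greedy step from the unequal sensitivities of densities. We show that greedy does not need this protection. One elementary rule, which keeps the best of a random number of noisy samples, can then make every choice in the algorithm. We prove the properties of this rule in full, and import only the Laplace mechanism and advanced composition.

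## 1. Introduction

Many selection tasks, from choosing features to placing facilities, ask for a set that fits a budget and maximizes an objective with diminishing returns. This is submodular maximization subject to a knapsack constraint (SMK). For monotone objectives, a simple algorithm attains the optimal ratio $1-1/e$. It tries every starting set of at most two elements, and extends each one greedily by *density*, the marginal gain per unit cost.

When the objective is computed from personal records, the output should also be differentially private (DP). Zadicario and Milo (2026) obtained a private version of this algorithm. Their proof relies on two selection tools. Greedy steps use the generalization of Report Noisy Max by Raskhodnikova and Smith (2016), which builds auxiliary scores from pairwise comparisons and penalizes sensitive candidates. The choice among starting sets uses the framework of Cohen et al. (2023).

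The following example shows why the first tool seems necessary, and why it is not.

**Example 1.1.** Let the budget be $1$, and add noise of magnitude about $1$ to every marginal gain. Suppose that $u$ has gain $0$ and cost $10^{-6}$, while $v$ has gain $100$ and cost $1/2$. The noisy density of $u$ is of order $\pm10^6$, so this worthless element beats $v$ about half of the time. The selection is very inaccurate. However, the mistake wastes only a millionth of the budget.

In general, the elements with the least reliable densities are the cheapest ones to select by mistake. Our contributions follow from this observation.

**A Simpler Proof.** We show that greedy tolerates plain noisy densities (Lemma 5.3). This removes Report Noisy Max and its generalization from the argument, because the rule that selects among starting sets can now make the greedy choices too. The approximation analysis is a single potential argument.

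**The Full Guarantee.** We recover the main theorem of Zadicario and Milo (their Theorem 4.1) with the same ratio and worst-case query bound. The dependence of the error on the failure probability $\beta$ is slightly better, as Table 1 shows.

*Table 1. Two proofs of a private $(1-1/e)$-approximation with $O(\beta^{-1}n^3k)$ queries. Both use the Laplace mechanism and composition. The ground set has $n$ elements, feasible sets have at most $k$, the objective has sensitivity $\Delta$, and $\Gamma=\frac{\Delta}{\varepsilon}\sqrt{k\log\frac{n}{\delta\beta}}$.*

| Proof | Greedy choice | Choice of starting set | Additive error |
|---|---|---|---|
| Zadicario and Milo | Generalized Report Noisy Max | Cohen et al. (cited) | $O(\Gamma\, k\log\frac n\beta)$ |
| This paper | Lemma 3.3 (proved here) | Lemma 3.3 again | $O(\Gamma\,(k\log n+\log\frac1\beta))$ |

## 2. Related Work

**Non-Private Monotone SMK.** Sviridenko (2004) obtained the ratio $1-1/e$ by enumerating triples. Feldman et al. (2023) and Kulik et al. (2021) showed that pairs suffice. Lemma 5.3 is an error-tolerant variant of the analysis of Feldman et al. Setting aside one expensive optimal element, and paying for it with the guessed pair, is their argument. Budgeted greedy with inexact gains was studied earlier by Krause and Guestrin (2005). Recently, Jiang et al. (2026) reached the same ratio with $O(n^2)$ queries, through a considerably longer analysis.

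**Differentially Private Submodular Maximization.** Private greedy algorithms for cardinality constraints go back to Gupta et al. (2010) and Mitrovic et al. (2017). Sadeghi and Fazel (2021) treated knapsack constraints through the multilinear extension. The closest work is that of Zadicario and Milo (2026), whose proof is the only earlier one we know for the theorem considered here. We keep their plan of composing privacy within each greedy run and then selecting among a random number of runs.

**Private Selection.** Liu and Talwar (2019) discovered that the best of a random number of private runs is itself private. Cohen et al. (2023) proved this for a uniformly distributed number of runs, and used it to boost a constant success probability. Lemma 3.3 is a version of their result with a cruder $\delta$ term, and we do not claim it as new. Our direct proof follows the generating-function approach of Papernot and Steinke (2022); see also Koskela et al. (2024).

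Antonova et al. (2025) studied random repetition of Laplace-noised scores with unequal sensitivities. Up to the distribution of the number of repetitions, this is our greedy step. They found that its bias toward sensitive candidates can make it worse than a random choice. Our observation is that this bias is harmless inside the greedy algorithm.

## 3. Preliminaries

All logarithms are natural. We write $S+u$ for $S\cup\{u\}$ and $S-u$ for $S\setminus\{u\}$.

**Differential Privacy.** Datasets $D,D'$ are *neighbors* if they differ in one record. A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal A(D)\in H]\le e^\varepsilon\Pr[\mathcal A(D')\in H]+\delta$$
for all neighbors and all events $H$. It is $\varepsilon$-DP if this holds with $\delta=0$. The definition is preserved by post-processing and by data-independent mixtures.

A Laplace variable $Z\sim\mathrm{Lap}(\sigma)$ satisfies $\Pr[|Z|>\sigma x]=e^{-x}$ for $x\ge0$. We use two standard theorems.

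**Theorem 3.1 (Laplace mechanism; Dwork et al., 2006).** *If $|q(D)-q(D')|\le s$ for all neighbors, then $q(D)+\mathrm{Lap}(\sigma)$ is $(s/\sigma)$-DP.*

**Theorem 3.2 (Advanced composition; Dwork et al., 2010).** *For every $\delta'\in(0,1)$, an adaptive composition of $j$ mechanisms, each $\varepsilon_0$-DP, is $\big(\varepsilon_0\sqrt{2j\log(1/\delta')}+j\varepsilon_0(e^{\varepsilon_0}-1),\ \delta'\big)$-DP.*

**Private Selection.** A *scored mechanism* $\mathcal A$ outputs a label from a finite set together with a real score. We require that the distribution of the score has no atoms on any dataset, so independent calls almost surely do not tie. Our only selection rule is the following.

> $\mathrm{Best}_t(\mathcal A)$: draw $K$ uniformly from $\{1,\dots,t\}$, call $\mathcal A$ independently $K$ times, and return the output with the highest score.

**Lemma 3.3.** *Let $\mathcal A$ be a scored mechanism.*

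*(i) If $\mathcal A$ is $(\varepsilon,\delta)$-DP with $\varepsilon\le1/3$ and $\delta\ge0$, then $\mathrm{Best}_t(\mathcal A)$ is $(3\varepsilon,3t^2\delta)$-DP.*

*(ii) If an event has probability at least $p>0$ in one call, then the probability that it occurs in none of the $K$ calls is at most $1/(tp)$.*

The short proof is in Appendix A.

**Submodular Maximization Subject to a Knapsack Constraint.** The ground set $\mathcal N$ of size $n$, the budget $B$, and the costs $c(u)\in(0,B]$ are public. A set $S$ is *feasible* if $c(S)=\sum_{u\in S}c(u)\le B$. Let $k$ be the largest size of a feasible set, and let
$$C(S)=\{u\in\mathcal N\setminus S: c(S+u)\le B\}$$
be the set of elements that still fit.

The objective $f=f_D:2^{\mathcal N}\to\mathbb R_+$ is given by a value oracle, and $\mathrm{OPT}$ is a feasible set of maximum value. Write $f(u\mid S)=f(S+u)-f(S)$. The objective is *monotone* if these gains are non-negative, and *submodular* if $f(u\mid S)\ge f(u\mid S')$ whenever $S\subseteq S'$ and $u\notin S'$. It has *sensitivity* $\Delta$ if $|f_D(S)-f_{D'}(S)|\le\Delta$ for all sets $S$ and all neighbors $D,D'$.

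## 4. Challenges and Results

Zadicario and Milo identify two obstacles to a private algorithm. We handle both with $\mathrm{Best}$.

**Scores with Varying Sensitivity.** The density of $u$ can have sensitivity $2\Delta/c(u)$, which is large for cheap elements. This does not affect privacy in our approach. A noisy gain divided by a public cost is as private as the noisy gain itself, and Lemma 3.3 asks for nothing more.

For utility, suppose that the gains are known to within $E$. The density of the winner $u$ may then be overestimated by $E/c(u)$. The greedy analysis multiplies this density by $c(u)$, so the step loses only $E$ in value. Errors in the densities of optimal elements are likewise multiplied by their own costs. There are at most $k$ elements of each kind, so the total loss is at most $2kE$.

**Composition Bottleneck.** Composing over all starting pairs would make the error polynomial in $n$. Instead, we regard a greedy run from a random starting set as one scored mechanism and apply $\mathrm{Best}$ again. This also boosts the success probability, so a run from the right starting set only needs to succeed half of the time.

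**Main Result.**

**Theorem 4.1.** *Let $f_D:2^{\mathcal N}\to\mathbb R_+$ be monotone and submodular with sensitivity $\Delta$, and let $\varepsilon,\delta,\beta\in(0,1)$. There is an $(\varepsilon,\delta)$-DP algorithm that makes $O(\beta^{-1}n^3k)$ oracle queries in the worst case and always returns a feasible set $S$. With probability at least $1-\beta$,*
$$f(S)\ge\Big(1-\frac1e\Big)f(\mathrm{OPT})-O\left(\frac{\Delta}{\varepsilon}\sqrt{k\log\frac{n}{\delta\beta}}\,\Big(k\log n+\log\frac1\beta\Big)\right).$$
*In particular, the additive error is $O\big(\frac{\Delta k^{1.5}}{\varepsilon}\sqrt{\log\frac n{\delta\beta}}\,\log\frac n\beta\big)$.*

We assume $n\ge2$ and $\Delta>0$, since the other cases need no additive error. If $n\le1$, return $\mathcal N$. If $\Delta=0$, or if one allows $\delta\ge1$, every algorithm is private. One can then run exact greedy from each starting set and apply Lemma 5.3 with $E=0$.

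## 5. Monotone Objective Functions

Theorem 4.1 follows from the complexity, privacy and utility bounds in Lemmas 5.1, 5.2 and 5.4. Set
$$m=4nk,\qquad M=\lceil 4n^2/\beta\rceil,\qquad L=\log(3M^2/\delta),\qquad \sigma=48\Delta\sqrt{kL}/\varepsilon .$$

> **Algorithm 1.** Every occurrence of $\mathrm{Lap}(\sigma)$ is a fresh sample.
>
> $\mathrm{Probe}(S)$:
> 1. Draw $u$ uniformly from $C(S)$.
> 2. Return the label $u$ with the score $\big(f(u\mid S)+\mathrm{Lap}(\sigma)\big)/c(u)$.
>
> $\mathrm{Run}$:
> 1. Draw $S$ uniformly from the feasible sets of size at most two.
> 2. While $C(S)\ne\varnothing$, add to $S$ the label returned by $\mathrm{Best}_m(\mathrm{Probe}(S))$.
> 3. Return the label $S$ with the score $f(S)+\mathrm{Lap}(\sigma)$.
>
> **Output** the label returned by $\mathrm{Best}_M(\mathrm{Run})$.

The Laplace noise makes both subroutines scored mechanisms. The set $S$ stays feasible, so a run takes at most $k$ greedy steps.

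**Lemma 5.1.** *Algorithm 1 uses $O(\beta^{-1}n^3k)$ oracle queries in the worst case.*

*Proof.* In each step, query $f(S)$ and every $f(S+u)$ once, and let all probes reuse these values. The total is at most $M(k(n+1)+1)$. ∎

**Privacy Analysis.** We apply Lemma 3.3(i) to each step, compose the steps, and apply the lemma once more to the runs.

**Lemma 5.2.** *Algorithm 1 is $(\varepsilon,\delta)$-DP.*

*Proof.* Let $\varepsilon_0=6\Delta/\sigma=\varepsilon/(8\sqrt{kL})$. Note that $L\ge1$, so $\varepsilon_0\le1/8$.

Fix $S$. The element drawn by $\mathrm{Probe}(S)$ is independent of the data, and its gain has sensitivity at most $2\Delta$. By Theorem 3.1, a probe is $(\varepsilon_0/3)$-DP. By Lemma 3.3(i), a greedy step is $\varepsilon_0$-DP. The release of the final score of a run is also $\varepsilon_0$-DP.

Given its data-independent starting set, a run is therefore an adaptive composition of at most $k+1\le2k$ mechanisms, each $\varepsilon_0$-DP. Pad it with empty outputs to length $2k$, and apply Theorem 3.2 with $\delta'=\delta/(3M^2)$. Since $e^{\varepsilon_0}-1\le2\varepsilon_0$, the resulting privacy parameter is at most
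$$2\varepsilon_0\sqrt{kL}+4k\varepsilon_0^2=\frac\varepsilon4+\frac{\varepsilon^2}{16L}\le\frac\varepsilon3 .$$
Thus $\mathrm{Run}$ is $(\varepsilon/3,\delta')$-DP, and $\mathrm{Best}_M(\mathrm{Run})$ is $(\varepsilon,\delta)$-DP by Lemma 3.3(i). ∎

**Utility Analysis.** For $E\ge0$, call a step that adds $u\in C(S)$ to $S$ *$E$-accurate* if
$$\frac{f(u\mid S)+E}{c(u)}\ \ge\ \max_{v\in C(S)}\frac{f(v\mid S)-E}{c(v)}. \tag{1}$$
This condition permits the mistake in Example 1.1. The next lemma, which involves no randomness, shows that it is nevertheless sufficient.

**Lemma 5.3.** *There is a feasible set $Y$ with $|Y|\le2$ that has the following property. If $Y=S_0\subset\dots\subset S_\ell$ is a sequence of $E$-accurate steps and $C(S_\ell)=\varnothing$, then*
$$f(S_\ell)\ge(1-1/e)f(\mathrm{OPT})-2kE .$$

*Proof.* If $|\mathrm{OPT}|\le2$, take $Y=\mathrm{OPT}$. Otherwise, among the three most expensive elements of $\mathrm{OPT}$, let $z$ minimize $f(z\mid\mathrm{OPT}-z)$, and call this minimum $d\ge0$. Let $Y=\{x,y\}$ consist of the other two, and put $O=\mathrm{OPT}-z$. By non-negativity and submodularity,
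$$f(O)=f(\mathrm{OPT})-d,\qquad f(Y)\ge f(x\mid\varnothing)+f(y\mid\{x\})\ge2d. \tag{2}$$

Write $S_{i+1}=S_i+u_i$, and define the potential
$$G_i=f(O)-f(S_i)-(k+|S_i|)E .$$
Step $i$ lowers the potential by $f(u_i\mid S_i)+E\ge0$, which is exactly the numerator on the left of (1). We claim that
$$G_\ell\le\big(f(O)-f(Y)\big)/e. \tag{3}$$
The right side is non-negative, so assume $G_\ell>0$. Then every $G_i$ is positive, and by monotonicity no $S_i$ contains $O$. In particular, $r=c(O\setminus Y)$ is positive.

Consider any $i$ with $c(S_i)<c(O)$. Each $v\in O\setminus S_i$ costs at most $c(z)$, so $c(S_i+v)\le c(\mathrm{OPT})$ and $v\in C(S_i)$. Hence $i<\ell$. Monotonicity, submodularity and (1) give
$$G_i\ \le\sum_{v\in O\setminus S_i}\big(f(v\mid S_i)-E\big)\ \le\ r\cdot\frac{G_i-G_{i+1}}{c(u_i)} .$$
Therefore $G_{i+1}\le(1-c(u_i)/r)\,G_i\le e^{-c(u_i)/r}G_i$.

The sequence cannot end while $c(S_i)<c(O)$, so there is a first index $T$ with $c(S_T)\ge c(O)$. The first $T$ steps have total cost at least $r$. Thus $G_\ell\le G_T\le G_0/e$, which proves (3).

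Finally, by (2), (3), $|S_\ell|\le k$ and $e<3$,
$$f(S_\ell)+2kE\ \ge\ f(O)-G_\ell\ \ge\ f(\mathrm{OPT})-d-\frac{f(\mathrm{OPT})-3d}{e}\ \ge\ \Big(1-\frac1e\Big)f(\mathrm{OPT}).\qquad ∎$$

**Lemma 5.4.** *With probability at least $1-\beta$, the output $S$ of Algorithm 1 satisfies*
$$f(S)\ge(1-1/e)f(\mathrm{OPT})-2\sigma\big(k\log(4km)+\log(2M/\beta)\big).$$

*Proof.* Let $E=\sigma\log(4km)$ and $E'=\sigma\log(2M/\beta)$.

*One step.* Condition on the history before the step, and let $v$ attain the maximum in (1). A probe draws $v$ with probability at least $1/n$. By Lemma 3.3(ii), all probes miss $v$ with probability at most $n/m=1/(4k)$. The probability that some probe has noise of magnitude above $E$ is at most $me^{-E/\sigma}=1/(4k)$.

If neither event occurs, the winning score is at most the left side of (1) and at least the right side. So the step is $E$-accurate with probability at least $1-1/(2k)$.

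*One run.* Call a run *good* if its set has value at least $(1-1/e)f(\mathrm{OPT})-2kE$. There are at most $1+n+\binom n2\le n^2$ starting sets, so a run starts from the set $Y$ of Lemma 5.3 with probability at least $1/n^2$. Given this, a union bound shows that all its steps are $E$-accurate with probability at least $1/2$. Hence a run is good with probability at least $1/(2n^2)$.

*The output.* By Lemma 3.3(ii), the probability that no run is good is at most $2n^2/M\le\beta/2$. The probability that some final score has noise of magnitude above $E'$ is at most $Me^{-E'/\sigma}=\beta/2$. If neither event occurs, the value of the winning set is at least that of a good run minus $2E'$. ∎

Since $k\le n$ and $n\ge2$, we have $\log(4km)=O(\log n)$, $\log(2M/\beta)=O(\log\frac n\beta)$ and $L=O(\log\frac n{\delta\beta})$. Substituting $\sigma$ into Lemma 5.4 completes the proof of Theorem 4.1.

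## 6. Conclusion

The private $(1-1/e)$-approximation for monotone SMK follows from Laplace noise, composition, and one selection rule used twice. No correction for unequal sensitivities is needed, because the greedy analysis weights each density error by the cost of the element concerned.

The price is that a greedy step draws $O(nk)$ noise samples rather than $O(n)$, although it makes no extra oracle queries. We have not revisited the faster $1/2$-approximation of Zadicario and Milo or their non-monotone result.

## Appendix A. Private Selection

*Proof of Lemma 3.3.* For (ii), the probability in question is at most $\frac1t\sum_{j=1}^t(1-p)^j\le1/(tp)$.

For (i), let $P$ and $Q$ be the output distributions of $\mathcal A$ on neighbors $D$ and $D'$. For an output $y$, let $a(y)$ and $b(y)$ be the probabilities under $P$ and $Q$ that one call scores higher than $y$. Given $K=j$, the winner is one of the $j$ calls, and the other $j-1$ must score lower. Hence
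$$\Pr_D[\mathrm{Best}_t(\mathcal A)\in H]=\int_H w(a(y))\,dP(y),\qquad w(x)=\frac1t\sum_{j=1}^t j(1-x)^{j-1}.$$
The same formula holds for $D'$ with $b$ and $Q$.

On $[0,1]$ we have $0\le w\le t$ and $-t^2\le w'\le0$. Moreover, $x^2w(x)$ is non-decreasing. Indeed, $jx^2(1-x)^{j-1}$ is the probability that a coin with heads probability $x$ shows its second head on toss $j+1$. So $tx^2w(x)$ is the probability of at least two heads in $t+1$ tosses. It follows that $w(e^{-\varepsilon}x)\le e^{2\varepsilon}w(x)$.

Privacy of $\mathcal A$ gives $a\ge e^{-\varepsilon}b-\delta$ pointwise. Therefore
$$w(a)\le w(e^{-\varepsilon}b)+t^2\delta\le e^{2\varepsilon}w(b)+t^2\delta .$$
Privacy also gives $\int g\,dP\le e^\varepsilon\int g\,dQ+t\delta$ for every measurable $g$ with values in $[0,t]$, by integrating over the level sets of $g$. Taking $g=\mathbf 1_H\,w(b)$ yields
$$\int_H w(a)\,dP\ \le\ e^{3\varepsilon}\int_H w(b)\,dQ+e^{2\varepsilon}t\delta+t^2\delta .$$
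Since $e^{2\varepsilon}\le2$, the last two terms sum to at most $3t^2\delta$. ∎
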